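\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\cg}{\mathrm{Cov}_{\mathcal G}}
\newcommand{\mg}{\mu_{\mathcal G}}
\newcommand{\Dh}{\widehat D}
\newcommand{\Sh}{\widehat\Sigma}
\newcommand{\Sa}{\Sigma_{\mathrm{aug}}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}

\title{The price of a data-dependent regularizer:\\ Optimal generalization bounds for data augmentation}
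\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Data augmentation (DA) turns least squares into a regularized problem whose penalty is computed from the training data. Lin, Kaushik, Dyer and Muthukumar bounded the resulting test error by the bias and variance of an equivalent ridge estimator, plus an approximation error of order $\kappa\Delta_G^2$. Here $\kappa$ is the condition number of the augmented spectrum and $\Delta_G$ is the relative fluctuation of the penalty. We replace this error by an explicit spectral quantity, which gives the bound $\mathrm{Bias}+\mathrm{Variance}+\Delta_G^4$ up to constants, with no dependence on $\kappa$. A lower bound matches the new bound term by term. The upper bound allows heavy-tailed features and biased augmentations, and it yields consistency even for penalties that do not concentrate. Under the usual conditions for ridge regression and at constant signal-to-noise ratio, the ratio of the augmented and ridge risks tends to one whenever $\Delta_G=o(n^{-1/4})$. This threshold is sharp.
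\end{abstract}

\section{Introduction}

Training on randomly transformed examples is one of the most common ways to regularize a model. For linear models with the squared loss, the mechanism is explicit: data augmentation (DA) adds a quadratic penalty to the objective. Noise injection gives a fixed ridge penalty \cite{bishop}. Masking, cutout and most other augmentations give a penalty that depends on the training covariates, so the theory of ridge regression does not apply directly.

Lin, Kaushik, Dyer and Muthukumar \cite{lin} deal with this dependence by replacing the penalty with its expectation. The proof of their main theorem gives\footnote{Theorem 1 of \cite{lin} displays the square root of the last term. Its proof gives the form \eqref{eq:old}, which is the stronger one when that term is small, so we compare against \eqref{eq:old}.}
\begin{equation}\label{eq:old}
\MSE\lesssim \mathrm{Bias}+\mathrm{Variance}+\kappa\,\Delta_G^2\big(\|\theta^*\|_\Sigma^2+\mathrm{Bias}+\mathrm{Variance}\big).
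\end{equation}
Here $\Delta_G<1$ is the relative distance between the penalty and its expectation, and $\kappa$ is the condition number of the augmentation-transformed covariance. The factor $\kappa$ is a serious restriction, because overparameterized models owe their generalization to a decaying spectrum. If the eigenvalues decay like $j^{-2}$ and $\Delta_G\asymp n^{-1/2}$, then \eqref{eq:old} is vacuous once the dimension exceeds $\sqrt n$.

In this paper, we determine the worst-case cost of the data dependence. Let $r$ denote the ridge bias plus variance, and normalize the labels to have unit second moment. We find that the cost is at most $\min(\Delta_G,1)^2\sqrt r$ up to constants, whatever the value of $\kappa$, and that this cost can really be incurred. In particular, the ridge approximation is accurate when $\Delta_G^4\ll r$, whereas \eqref{eq:old} asks for $\kappa\Delta_G^2\ll r$.

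\subsection{Main contributions}
\begin{itemize}
\item In Section~\ref{sec:unbiased} we prove a generalization bound without the condition number (Theorem~\ref{thm:main}). It assumes a small-ball condition in place of sub-Gaussianity. It also replaces the two-sided conditions of \cite{lin} on the penalty and the Gram matrix by lower bounds.
\item In Section~\ref{sec:tight} we give two-sided bounds for a fixed signal and dependent features, and bound the \emph{ratio} of the augmented and ridge risks (Theorem~\ref{thm:tight}). We then show that every term of Theorem~\ref{thm:main} is attained, for an arbitrary leading spectrum and signal (Theorem~\ref{thm:lower}).
\item In Section~\ref{sec:biased} we treat biased augmentations (Theorem~\ref{thm:biased}). The authors of \cite{lin} ask whether their bound for this case is tight in general. We show that it is not.
\item In Sections~\ref{sec:classes} and~\ref{sec:cases} we apply the results. For independent features that are augmented coordinate by coordinate, the approximation error disappears under a fourth-moment condition.
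\end{itemize}

\subsection{Notation}
There are $n$ training examples in dimension $p$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\mu_{\min}$ for the smallest eigenvalue, and $\|v\|_A^2=v^\top Av$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the small-ball, sub-Gaussian or moment constants assumed in the statement at hand.

\section{Related Work}

\subsection{Data augmentation}

\paragraph{DA as regularization:} The link between noise injection and Tikhonov regularization goes back to \cite{bishop}, and \cite{chen} explains distribution-preserving augmentations through variance reduction. The closest work to ours is \cite{lin}. We take from it the model, the transformed spectrum, the quantity $\Delta_G$, and the comparison with an averaged estimator.

\paragraph{Deterministic equivalents:} Morisset, Durmus and Hardy \cite{morisset} recently obtained a deterministic equivalent for the test error under DA. They allow nonlinear features and label-changing augmentations, which we do not. Their theorem assumes $p=O(n)$, an explicit ridge penalty $\lambda>0$, Lipschitz concentration of the data, and bounded variance of the augmentation covariance in Frobenius norm. Its error is additive and at least of order $\lambda^{-9/2}n^{-1/2}$, so for bounded $\lambda$ it does not resolve excess risks below $n^{-1/2}$. Our results allow any $p$, need no explicit penalty, and control the relative error down to risks of order $1/n$.

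\subsection{Interpolation and regularization in overparameterized models}

\paragraph{Upper bounds for a fixed penalty:} Effective ranks and the split of the spectrum into a head and a tail come from \cite{bllt,tb}. Multiplicative approximations of the ridge risk are given in \cite{cm}. The bounds of \cite{tb} are extended to weak moment assumptions in \cite{gls}, which also uses a thresholded covariance like our matrix $\Gamma$ below. Norm-based analyses of interpolation \cite{cl,koehler} give rates resembling the square root of the sharp ones, and a quantity of this kind turns out to govern the approximation error. Our main probabilistic tool is the small-ball method of \cite{km}.

\paragraph{Lower bounds for a fixed penalty:} The variance lower bound of \cite{tb} assumes independent coordinates, and its bias lower bound averages over random signs of the signal. Fixed signals are treated under symmetry assumptions in \cite{zou} and for Gaussian data in \cite{gls}. The ridge lower bound that we prove for Theorem~\ref{thm:tight} needs neither independence nor symmetry.

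\section{Problem Setup}

\subsection{Empirical risk minimization with data augmentation}
We observe $y_i=x_i^\top\theta^*+\varepsilon_i$ for $i\le n$. The rows $x_i$ of $X\in\mathbb R^{n\times p}$ are i.i.d.\ with $\Sigma=\E xx^\top\succ0$. The noise variables are i.i.d., independent of $X$, and centered with variance $\sigma^2$. A random augmentation $g\sim\mathcal G$ has mean $\mg(x)=\E_g\,g(x)$ and covariance $\cg(x)$ at the point $x$. It is \emph{unbiased} if $\mg(x)=x$. Put
\[
\Dh=\frac1n\sum_{i=1}^n\cg(x_i),\qquad D=\E\,\cg(x)\succ0,\qquad \Delta_G=\|D^{-1/2}\Dh D^{-1/2}-I\|.
\]
Let $\mg(X)$ be the matrix with rows $\mg(x_i)$. The minimizer of $\sum_i\E_g(g(x_i)^\top\theta-y_i)^2$ is
\[
\hat\theta=\big(\mg(X)^\top\mg(X)+n\Dh\big)^{-1}\mg(X)^\top y .
\]
We study $\MSE(\hat\theta)=\|\hat\theta-\theta^*\|_\Sigma^2$ and its average over the noise, $\cR(\hat\theta)=\E_\varepsilon\MSE(\hat\theta)$.

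\subsection{The equivalent ridge problem}
Let $\bar\theta$ be the estimator obtained by using $D$ in place of $\Dh$. After a change of variables, it is a ridge estimator with parameter $n$ for data with second moment
\[
\Sa=D^{-1/2}\bar\Sigma D^{-1/2},\qquad \bar\Sigma=\E\,\mg(x)\mg(x)^\top\succ0 .
\]
Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sa$, so that $\kappa=\lambda_1/\lambda_p$. Let $\theta_j$ be the coordinates of $D^{1/2}\theta^*$ in the corresponding eigenbasis. Following \cite{tb,lin}, define
\[
\tau_k=1+\frac1n\sum_{j>k}\lambda_j,\qquad \rho_k=\frac{\tau_k}{\lambda_{k+1}},\qquad R_k=\frac{(n\tau_k)^2}{\sum_{j>k}\lambda_j^2},\qquad \cA_k=nI+X_{>k}X_{>k}^\top .
\]
Here $X_{>k}$ consists of the last $p-k$ columns of $\mg(X)D^{-1/2}$ in that eigenbasis, and $\rho_p=R_p=\infty$.

\section{Main Results}

\subsection{Preliminaries}

\begin{assumption}[\textbf{Small ball}]\label{as:sb}
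There is $s\in(0,1)$ such that $\Prb(|\mg(x)^\top v|\ge s\|v\|_{\bar\Sigma})\ge s$ for all $v$. We set $c_0=(s^2/64)^2$.
\end{assumption}

We call $x$ \emph{sub-Gaussian} if it is centered and $\|x^\top v\|_{\psi_2}\le\sigma_z\|v\|_\Sigma$ for all $v$. This is the model of \cite{lin}. For unbiased DA it implies Assumption~\ref{as:sb}, by the Paley--Zygmund inequality.

\begin{definition}[\textbf{Spectral quantities}]\label{def:spec}
For a threshold $\tau\ge1$, let $\phi_j=\min(1,\lambda_j/\tau)$ and $\chi_j=\min(1,\tau/\lambda_j)$. Define
\begin{align*}
B&=\sum_j\lambda_j\theta_j^2\chi_j^2,& V&=\frac1n\sum_j\phi_j^2,& r&=B+\sigma^2V,\\
B_1&=\sum_j\lambda_j\theta_j^2\chi_j,& V_1&=\frac1n\sum_{j\le\min(n,p)}\phi_j,& r_1&=B_1+\sigma^2V_1 .
\end{align*}
We call $\tau$ \emph{admissible} if $\sum_j\phi_j\le c_0n$.
\end{definition}

Multiplying $\tau$ by a constant changes each of these quantities by at most a constant factor. The first row is the usual ridge bias and variance. Indeed, if $k\le c_0n/2$, then $\tau=2\tau_k/c_0$ is admissible and
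\begin{equation}\label{eq:ranks}
B\lesssim\sum_{j>k}\lambda_j\theta_j^2+\min(\lambda_1,\tau_k)^2\sum_{j\le k}\frac{\theta_j^2}{\lambda_j},\qquad V\le\frac kn+\frac n{R_k}.
\end{equation}
Up to constants, these are the expressions in \cite[Theorem 1]{lin}, without the factor $\log n$. The second row will describe the approximation error. With $S=\|\theta^*\|_{\bar\Sigma}^2+\sigma^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
r_1\le\|\theta^*\|_{\bar\Sigma}\sqrt B+\sigma^2\sqrt V\le\sqrt{Sr},\qquad\text{and hence}\qquad \delta^2r_1\le\tfrac12(r+\delta^4S)\quad\text{for all }\delta\ge0.
\end{equation}

Our bounds are stated on two events, both determined by $X$. For $a\in(0,1]$, $L\ge1$ and $\delta\in[0,1]$, let $\cE(a,L,\delta)$ be the event that
\begin{equation}\label{eq:event}
\Dh\succeq aD,\qquad \mu_{\min}\big(nI+\mg(X)\Dh^{-1}\mg(X)^\top\big)\ge\frac{n\tau}{L},\qquad \min(\Delta_G,1)\le\delta .
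\end{equation}
We call the second condition the \emph{Gram condition}. It always holds with $L=\tau$, and the third condition always holds with $\delta=1$. The other event, $\cF$, is defined in Lemma~\ref{lem:iso}. It has probability at least $1-e^{-cn}$ whenever $\tau$ is admissible.

\subsection{A perturbation strategy that avoids the condition number}
Suppose the augmentation is unbiased and $D=I$. Then
\[
\hat\theta-\bar\theta=-(X^\top X/n+\Dh)^{-1}(\Dh-I)\bar\theta .
\]
The factor $\kappa$ in \eqref{eq:old} comes from converting the test norm to the Euclidean norm and back. We work instead with the matrix $\Gamma$ obtained by raising every eigenvalue of $\Sa$ to at least $\tau$. The inverse above then maps the Euclidean norm to the test norm at a cost of only $\sqrt\tau$. The noiseless part of $\bar\theta$ has squared Euclidean norm of order at most $B_1/\tau$, which produces $B_1$. The noise enters through a map of rank at most $n$, so only $n$ eigenvalues can contribute, which produces $V_1$.

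\subsection{Regression analysis}
All theorems of this section are proved in Appendix~\ref{app:reg}.

\subsubsection{Unbiased augmentations}\label{sec:unbiased}

\begin{theorem}[\textbf{MSE bound without the condition number}]\label{thm:main}
Consider an unbiased augmentation under Assumption~\ref{as:sb}. Let $\tau$ be admissible and let $\cE=\cE(a,L,\delta)$. Then
\begin{equation}\label{eq:main}
\E\big[\MSE(\hat\theta)\one_{\cE\cap\cF}\big]\lesssim\frac{L^2}{a^2}\Big(\underbrace{B}_{\mathrm{Bias}}+\underbrace{\sigma^2V}_{\mathrm{Variance}}+\underbrace{\delta^2(B_1+\sigma^2V_1)}_{\mathrm{Approx.\ Error}}\Big)\lesssim\frac{L^2}{a^2}\big(r+\delta^4S\big).
\end{equation}
Suppose in addition that $x$ is sub-Gaussian, $\|\varepsilon_i\|_{\psi_2}\lesssim\sigma$, and $\delta<1$. Then for every $t\ge1$, with probability at least $\Prb(\cE)-Ce^{-cn}-e^{-t}$,
\begin{equation}\label{eq:hp}
\MSE(\hat\theta)\lesssim\frac{L^2}{a^2}\Big(r+\delta^2r_1+\sigma^2t\min\big\{n^{-1},\,V+\delta^2V_1\big\}\Big).
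\end{equation}
\end{theorem}

\paragraph{Comparison with the earlier bound.} Theorem 1 of \cite{lin} assumes that $x$ is sub-Gaussian, that $\Delta_G\le c'<1$, and that $\cA_k$ has condition number at most $L$. We take $k\le cn$, the range of the ridge bound of \cite{tb} on which it relies. These hypotheses imply ours. They give $a=1-c'$ and $\Dh\preceq2D$, so the matrix in the Gram condition dominates $\cA_k/2$. Moreover, $\mu_{\min}(\cA_k)\ge\Tr(\cA_k)/(nL)\ge n\tau_k/(2L)$ outside an event of probability $2e^{-cn}$, by Lemma~\ref{lem:sg}(a). The proof treats signal and noise separately, so the two parts may use different values of $k$, as they do in \cite{lin}.

When $\sigma\lesssim\|\theta^*\|_\Sigma$, our approximation error is smaller than that of \eqref{eq:old} by a factor of order at least $\kappa\sqrt{S/r}$. The choice $\delta=1$ covers a regime that \eqref{eq:old} excludes. There the bound is of order $r+\sqrt{Sr}$ for fixed $a$ and $L$, however large $\Delta_G$ may be.

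\subsubsection{Tightness}\label{sec:tight}
We first show that the ridge approximation is accurate in relative terms when $\Delta_G^4S\ll r$.

\begin{theorem}[\textbf{Relative accuracy of the ridge approximation}]\label{thm:tight}
Consider an unbiased augmentation and sub-Gaussian $x$. Let $k\le cn$ and $L\ge1$ satisfy $\rho_k\ge CL^2$, and evaluate $r$ and $r_1$ at $\tau_k$. Let $\cE'$ be the event that $\mu_{\min}(\cA_k)\ge n\tau_k/L$ and $\Delta_G\le1/2$. With probability at least $\Prb(\cE')-Ce^{-cn}$,
\[
L^{-2}r\lesssim\cR(\bar\theta)\lesssim L^2r,\qquad \E_\varepsilon\|\hat\theta-\bar\theta\|_\Sigma^2\lesssim L\Delta_G^2r_1,
\]
and consequently, if $r>0$,
\begin{equation}\label{eq:ratio}
\Big|\sqrt{\cR(\hat\theta)/\cR(\bar\theta)}-1\Big|\lesssim L^{3/2}\Delta_G\,(S/r)^{1/4}.
\end{equation}
If $\sigma\asymp\|\theta^*\|_\Sigma$, the right side is at most a constant times $L^{3/2}\Delta_Gn^{1/4}$.
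\end{theorem}

Whenever the right side of \eqref{eq:ratio} vanishes, exact asymptotics for ridge regression, such as those of \cite{cm}, carry over to $\hat\theta$ with the same leading constant. The next theorem shows that the approximation error in Theorem~\ref{thm:main} cannot be reduced.

\begin{theorem}[\textbf{Matching lower bound}]\label{thm:lower}
Fix $1\le m\le cn$, any $\lambda_1\ge\dots\ge\lambda_m>0$, any $\vartheta\in\mathbb R^m$, $\sigma\ge0$ and $\delta\in[0,1]$. Let $x$ be centered Gaussian with
\[
\Sigma=\diag\big(\lambda_1,\dots,\lambda_m,\tfrac nqI_q\big),\qquad \theta^*=(\vartheta,0).
\]
For all sufficiently large $q$, there is an unbiased augmentation with $D=I$ and the following properties. An absolute constant $\tau$ is admissible, the event $\cE=\cE(2/3,\tau,\delta)$ satisfies $\Prb(\cE\cap\cF)\ge1-4e^{-cn}$, and
\[
\E\big[\MSE(\hat\theta)\one_{\cE\cap\cF}\big]\gtrsim B+\sigma^2V+\delta^2(B_1+\sigma^2V_1).
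\]
If $m=1$, the same lower bound holds for $\cR(\hat\theta)$ with probability at least $1-5e^{-cn}$.
\end{theorem}

Two choices with $m=1$ and $\|\theta^*\|_\Sigma=1$ show that the exponents above are optimal.
\begin{itemize}
\item Take $\sigma=0$ and $\lambda_1=A\delta^{-2}$ for a large constant $A$. Then $r\asymp\delta^4/A^2$, while the error is at least of order $\delta^4/A$. So $\delta^4$ in \eqref{eq:main} cannot be replaced by $o(\delta^4)$.
\item Take $\sigma=1$, $\lambda_1=\sqrt n$ and $\delta\le1/2$. Theorem~\ref{thm:tight} applies with $k=1$ and $L=2$, and gives $\cR(\bar\theta)\asymp1/n$. But $\cR(\hat\theta)\gtrsim\delta^2/\sqrt n$, so the ratio diverges when $\delta\gg n^{-1/4}$.
\end{itemize}

\subsubsection{Biased augmentations}\label{sec:biased}

\begin{theorem}[\textbf{Oracle inequality for biased DA}]\label{thm:biased}
Consider any augmentation under Assumption~\ref{as:sb}. Let $\tau$ be admissible and let $\cE=\cE(a,L,\delta)$. For any fixed $\theta^\circ\in\mathbb R^p$, compute $r$ and $r_1$ with $\theta^\circ$ in place of $\theta^*$. Then
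\[
\E\big[\|\hat\theta-\theta^\circ\|_{\bar\Sigma}^2\one_{\cE\cap\cF}\big]\lesssim\frac{L^2}{a^2}(r+\delta^2r_1)+\frac La\,\E\big(x^\top\theta^*-\mg(x)^\top\theta^\circ\big)^2 .
\]
\end{theorem}

Taking $\theta^\circ=\theta^*$ and multiplying by $\|\Sigma^{1/2}\bar\Sigma^{-1/2}\|^2$ gives a bound on the MSE. The last expectation then measures the label shift. In \cite[Theorem 2]{lin} this quantity is multiplied by at least $\lambda_1/\lambda_k$, and it is left open whether that bound is tight in general.

To see that it is not, take $x\sim\mathcal N(0,\diag(u^2,u,1))$, $g(x)=x/2+\mathcal N(0,I)$ and $\|\theta^*\|_\Sigma=\sigma=1$. For $n\ge3/c_0$, Theorem~\ref{thm:biased} applies with $\tau=a=L=1$ and $\delta=0$, and its bound is $O(1)$ uniformly in $u$. The earlier bound diverges with $u$. For $k\ge2$ we have $\lambda_1/\lambda_k\ge u$, and for $k\le1$ the condition number of $\cA_k$ is unbounded.

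\subsection{Classes of augmentations covered by the bounds}\label{sec:classes}
The next two results need no estimate of $\Delta_G$. They are proved in Appendix~\ref{app:classes}.

\paragraph{Augmentations with a second moment:} A single moment gives the first condition in \eqref{eq:event} and also controls the approximation error.

\begin{proposition}[\textbf{Second-moment criterion}]\label{prop:moment}
Let $\nu=\|\E(D^{-1/2}\cg(x)D^{-1/2})^2\|$. Then $\Dh\succeq D/2$ with probability at least $1-pe^{-n/(8\nu)}$. In the setting of \eqref{eq:main}, with $\cE=\cE(a,L,1)$,
\[
\E\big[\MSE(\hat\theta)\one_{\cE\cap\cF}\big]\lesssim\frac{L^2}{a^2}\Big(r+\frac{\nu S}n\Big).
\]
\end{proposition}

\paragraph{Coordinatewise augmentations of independent features:} This class includes noise injection, uniform and non-uniform masking, and salt-and-pepper noise. Here the Gram condition can be proved, and there is no approximation error.

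\begin{proposition}[\textbf{Coordinatewise augmentations}]\label{prop:coord}
Let the coordinates $x^{(j)}$ of $x$ be independent and centered, with kurtosis at most $b$, where $b\ge3$. Let the augmentation be unbiased with $\cg(x)=\diag(v_j(x^{(j)}))$, where $\E v_j^2\le b(\E v_j)^2$. Suppose $k/n+n/R_k\le c$. Then there is an event $\Omega$ of probability at least $1-(p+2)e^{-cn}$ such that
\[
\E\big[\MSE(\hat\theta)\one_\Omega\big]\lesssim B+\sigma^2V,
\]
where $B$ and $V$ are evaluated at $\tau_k$.
\end{proposition}

\section{Case Studies}\label{sec:cases}

\subsection{Randomized masking of correlated features}
Unbiased masking with probability $\beta$ has $\cg(x)=\psi\diag(xx^\top)$, where $\psi=\beta/(1-\beta)$. Thus $\Sa$ is the correlation matrix of $x$ divided by $\psi$. The case study in \cite{lin} takes $\Sigma$ diagonal, where $\kappa=1$. For correlated features, $\kappa$ can be arbitrarily large.

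\begin{corollary}[\textbf{Masking with arbitrary covariance}]
Let $x$ be sub-Gaussian, $\log(2pn)\le cn$, and $\sum_j\min(1,\lambda_j)\le c_0n$. There is an event $\Omega$ of probability at least $1-n^{-1}-e^{-cn}$ such that, with $\tau=1$,
\[
\E[\MSE(\hat\theta)\one_\Omega]\lesssim B+\sigma^2V+S\,\frac{\log^2(2pn)}{n^2}.
\]
\end{corollary}
\begin{proof}
Here $\Delta_G$ is the largest relative error among $p$ empirical second moments. By Bernstein's inequality and a union bound, $\Delta_G\le\delta:=C\sqrt{\log(2pn)/n}\le1/2$ with probability at least $1-1/n$. Apply Theorem~\ref{thm:main} with $a=1/2$ and $L=\tau=1$.
\end{proof}

For example, let $\lambda_j\asymp(k/j)^2$ with $1\le k\le cn$. Then $V\lesssim k/n$, and the last term depends on $p$ only logarithmically. With the same estimate of $\Delta_G$, the last term of \eqref{eq:old} is of order at least $\|\theta^*\|_\Sigma^2\,p^2/n$.

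\subsection{Feature-adaptive masking}
Let $\theta^*$ be supported on $k$ features. Mask these with intensity $\psi_1$ and the others with intensity $\psi_0\ge\psi_1$, so that the eigenvalues of $\Sa$ are $1/\psi_1$ and $1/\psi_0$. Substituting into Proposition~\ref{prop:coord} and \eqref{eq:ranks} gives the following.

\begin{corollary}[\textbf{Non-uniform masking}]
Under the hypotheses of Proposition~\ref{prop:coord},
\[
\E[\MSE(\hat\theta)\one_\Omega]\lesssim\Big(\psi_1+\frac{\psi_1}{\psi_0}\frac{p-k}n\Big)^2\|\theta^*\|_\Sigma^2+\sigma^2\Big(\frac kn+\frac{n(p-k)}{(\psi_0n+p-k)^2}\Big).
\]
\end{corollary}

Suppose $\psi_0$ is fixed, $k\ll n\ll p$ and $\log p\ll n$. Then the estimator is consistent whenever $\psi_1/\psi_0\ll n/p$. The condition in \cite{lin} is $1/n\ll\psi_1/\psi_0\ll n/p$, which cannot be met once $p\gtrsim n^2$.

\section{The good, the bad and the ugly sides of a data-dependent penalty}

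\paragraph{The good: consistency does not need concentration.} Take any unbiased augmentation $h$, and add independent noise $\mathcal N(0,W)$ with $W\succ0$ and $W\succeq\E\,\mathrm{Cov}_h(x)$. Then $\Dh\succeq D/2$ always holds. If $\tau=1$ is admissible, Theorem~\ref{thm:main} gives the bound $r+\sqrt{Sr}$ with no further assumption on $h$.

\paragraph{The bad: concentration does not guarantee the ridge rate.} The examples after Theorem~\ref{thm:lower} allow $\Delta_G\to0$, as in Assumption 1 of \cite{lin}. Their risk can still exceed the ridge risk by a power of $n$.

\paragraph{The ugly: the transformed spectrum does not determine the risk.} The augmentation in Theorem~\ref{thm:lower} has the same $D$ and $\Sa$ as standard Gaussian noise injection. The two differ in that its covariance couples the leading features to the weak features that absorb noise.

\section{Conclusions and Future Work}
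We have determined, up to constants, the worst-case cost of replacing a DA-induced penalty by its expectation in linear regression. The cost is $\min(\Delta_G,1)^2(B_1+\sigma^2V_1)$, and it does not involve the condition number.

Several questions remain. For dependent features and large $\tau$, the Gram condition is still a hypothesis, and we have not optimized the powers of $L$ and $a$. Our lower bound uses a specially designed augmentation in high dimension, and particular augmentations can do better, as Proposition~\ref{prop:coord} shows. Finally, we have not addressed the classification results of \cite{lin}.

\appendix

\section{General Auxiliary Lemmas}

\paragraph{Notation.} Multiply the covariates by $D^{-1/2}$ and the parameters by $D^{1/2}$, and rotate to the eigenbasis of $\Sa$. This leaves the errors, the assumptions and the events unchanged. We may therefore assume $D=I$ and $\bar\Sigma=\Lambda:=\diag(\lambda_j)$. From now on $X$ stands for $\mg(X)$, with rows $x_i$, and $\theta=(\theta_j)$. Put
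\[
\Sh=X^\top X/n,\qquad \Del=\Dh-I,\qquad \Gamma=\diag(\max(\lambda_j,\tau)),\qquad \Phi=\diag(\phi_j).
\]
Then $\Lambda=\Phi\Gamma$ and $\|\Del\|=\Delta_G$. Let $H=\{j:\lambda_j>\tau\}$ and let $T$ be its complement. A subscript $H$ or $T$ sets the other coordinates to zero. Definition~\ref{def:spec} gives
\begin{equation}\label{eq:dict}
B=\tau^2\|\theta_H\|_{\Gamma^{-1}}^2+\|\theta_T\|_\Lambda^2,\quad B_1=\tau\|\theta_H\|^2+\|\theta_T\|_\Lambda^2,\quad |H|\le nV,\quad \Tr\Lambda_T^2\le n\tau^2V.
\end{equation}

\begin{lemma}[\textbf{Standard sub-Gaussian estimates} \cite{ver}]\label{lem:sg}
Let $x$ be sub-Gaussian, let $A$ be a fixed matrix, and let $Q$ be the covariance of $A^\top x$. Each of the following holds with probability at least $1-2e^{-cn}$:
\begin{itemize}
\item[(a)] $\frac n2\Tr Q\le\|XA\|_F^2\le2n\Tr Q$;
\item[(b)] $\|XA\|^2\lesssim n\|Q\|+\Tr Q$;
\item[(c)] $\|A^\top\Sh A-I\|\le1/6$, provided $Q=I_m$ and $m\le cn$.
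\end{itemize}
\end{lemma}
Part (a) is Bernstein's inequality, since $\|A^\top x\|^2$ has $\psi_1$-norm at most $C\Tr Q$. Part (b) follows from the tail form of the matrix deviation inequality \cite[Section 9.1]{ver}. Part (c) is \cite[Theorem 4.6.1]{ver}.

The next lemma is the argument of \cite{km}, with weights.

\begin{lemma}[\textbf{Weighted small-ball bound}]\label{lem:sb}
Let $u_i$ be finitely many independent random vectors with $\E\|u_i\|^2\le d$. Let $\mathcal T$ be a set of unit vectors such that $\Prb(|u_i^\top v|\ge2\gamma)\ge\omega$ for all $i$ and all $v\in\mathcal T$. Let the weights $w_i>0$ sum to one and satisfy $d\|w\|^2\le(\gamma\omega/16)^2$. With probability at least $1-\exp(-\omega^2/(8\|w\|^2))$,
\[
\sum_iw_i(u_i^\top v)^2\ge\gamma^2\omega/2\qquad\text{for all }v\in\mathcal T.
\]
\end{lemma}
\begin{proof}
The function $f(z)=\min\{1,(|z|/\gamma-1)_+\}$ is $\gamma^{-1}$-Lipschitz and satisfies $\one\{|z|\ge2\gamma\}\le f(z)\le z^2/\gamma^2$. Let $Z=\sup_{v\in\mathcal T}\sum_iw_i\big(\E f(u_i^\top v)-f(u_i^\top v)\big)$. Let $\zeta_i$ be independent random signs. Symmetrization and contraction \cite[Theorem 4.12]{lt} give
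\[
\E Z\le\frac4\gamma\,\E\Big\|\sum_i\zeta_iw_iu_i\Big\|\le\frac{4\sqrt d\,\|w\|}\gamma\le\frac\omega4 .
\]
Changing $u_i$ changes $Z$ by at most $w_i$. By the bounded differences inequality, $Z\le\omega/2$ with the stated probability. On that event, $\sum_iw_if(u_i^\top v)\ge\omega/2$ for all $v\in\mathcal T$.
\end{proof}

\begin{lemma}[\textbf{Lower isometry}]\label{lem:iso}
Under Assumption~\ref{as:sb}, if $\tau$ is admissible, the event $\cF=\{\Sh+\tau I\succeq(s^3/32)\Gamma\}$ has probability at least $1-e^{-s^2n/8}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:sb} with $u_i=\Gamma^{-1/2}x_i$, $w_i=1/n$, $d=\Tr\Phi\le c_0n$, $\gamma=s/4$, $\omega=s$ and $\mathcal T=\{v:\|v\|=1,\ v^\top\Phi v\ge1/4\}$. It gives $v^\top\Gamma^{-1/2}\Sh\Gamma^{-1/2}v\ge s^3/32$ on $\mathcal T$. Every other unit vector satisfies $\tau v^\top\Gamma^{-1}v\ge3/4$, because $\tau\Gamma^{-1}+\Phi\succeq I$.
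\end{proof}

\section{Proofs of Regression Results}\label{app:reg}

\subsection{Regression Lemmas}
The first two lemmas are deterministic and hold for any positive definite $\Dh$, including $\Dh=I$. Define
\[
R=(\Sh+\Dh)^{-1},\qquad M=RX^\top/n,\qquad N=I-XM=n\big(nI+X\Dh^{-1}X^\top\big)^{-1}.
\]
The last equality is the Woodbury identity. We have $\hat\theta=My$ and $0\preceq N\preceq I$, and the Gram condition says that $\|N\|\le L/\tau$. The normal equations $(\Sh+\Dh)M=X^\top/n$ can be written as
\begin{equation}\label{eq:normal}
\Dh M=X^\top N/n .
\end{equation}

\begin{lemma}[\textbf{Resolvent bounds}]\label{lem:res}
On $\cF$, if $\Dh\succeq aI$, then $\|\Gamma^{1/2}R\Gamma^{1/2}\|\lesssim\tau/a$. If also $\|N\|\le L/\tau$, then
\[
\tau\|M\|^2\le\|\Gamma^{1/2}M\|^2\lesssim L/(an).
\]
\end{lemma}
\begin{proof}
Since $\tau\ge1\ge a$, we have $\tau(\Sh+\Dh)\succeq\Sh+\tau\Dh\succeq a(\Sh+\tau I)\succeq ca\Gamma$. This proves the first claim. By \eqref{eq:normal} and $XM=I-N$,
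\[
ca\,M^\top\Gamma M\preceq M^\top(\Sh+\tau\Dh)M=\frac{(I-N)^2+\tau(I-N)N}n\preceq\frac{1+L}nI .
\]
Together with $\Gamma\succeq\tau I$, this proves the second claim.
\end{proof}

We also need a consequence of having only $n$ examples. If $A$ is any $p\times n$ matrix, then $AA^\top\preceq\|A\|^2\Pi$ for an orthogonal projection $\Pi$ of rank at most $n$. The diagonal entries of $\Pi$ lie in $[0,1]$ and sum to at most $n$, so
\begin{equation}\label{eq:rank}
\|\Phi^{1/2}A\|_F^2\le\|A\|^2\Tr(\Phi\Pi)\le nV_1\|A\|^2 .
\end{equation}

\begin{lemma}[\textbf{Deterministic bias and variance bounds}]\label{lem:det}
On $\cF$, suppose $\Dh\succeq aI$ and $\|N\|\le L/\tau$. Then
\begin{align}
\|MX\theta-\theta\|_\Lambda^2&\lesssim\|R\Dh\theta_H\|_\Gamma^2+\frac L{an}\|X\theta_T\|^2+B,\label{eq:b1}\\
\|R\Dh\theta_H\|_\Gamma^2&\lesssim\frac{\tau^2}{a^2}\|\Dh\theta_H\|_{\Gamma^{-1}}^2\lesssim\frac{B+\tau\|\Del\theta_H\|^2}{a^2},\label{eq:b2}\\
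\|\Lambda^{1/2}M\|_F^2&\lesssim\frac LaV+\|\Lambda_T^{1/2}M\|_F^2,\label{eq:v1}\\
\|\Lambda_T^{1/2}M\|_F^2&\lesssim\frac{L^2}{n^2\tau^2}\|X\Lambda_T^{1/2}\|_F^2+\frac La\min\Big\{\Delta_G^2V_1,\ \frac{\Tr(\Lambda_T\Del^2)}{n\tau}\Big\}.\label{eq:v2}
\end{align}
We also have the following bounds, which do not involve $\Delta_G$:
\begin{equation}\label{eq:crude}
\|R\Dh\theta_H\|_\Gamma^2\lesssim\frac\tau a\,\theta_H^\top\Dh\theta_H,\qquad \|\Lambda^{1/2}M\|_F^2\lesssim\frac LaV_1 .
\end{equation}
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:res} and \eqref{eq:dict} throughout. Since $MX=I-R\Dh$,
\[
MX\theta-\theta=-R\Dh\theta_H+MX\theta_T-\theta_T .
\]
With $\Lambda\preceq\Gamma$, this gives \eqref{eq:b1}. For \eqref{eq:b2}, write $\Gamma^{1/2}R\Dh\theta_H=(\Gamma^{1/2}R\Gamma^{1/2})\Gamma^{-1/2}\Dh\theta_H$. Then use $\Dh=I+\Del$ and $\Gamma^{-1}\preceq I/\tau$.

Each of the $|H|\le nV$ head rows of $\Lambda^{1/2}M$ has squared norm at most $\|\Gamma^{1/2}M\|^2$, which gives \eqref{eq:v1}. By \eqref{eq:normal},
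\[
\Lambda_T^{1/2}M=\Lambda_T^{1/2}X^\top N/n-\Lambda_T^{1/2}\Del M .
\]
The first term gives the first term of \eqref{eq:v2}. The second has squared Frobenius norm at most $\Tr(\Lambda_T\Del^2)\|M\|^2$. By $\Lambda_T\preceq\tau\Phi$ and \eqref{eq:rank}, this squared norm is also at most $\tau nV_1\Delta_G^2\|M\|^2$. This proves \eqref{eq:v2}.

Finally, $R\preceq\Dh^{-1}$ implies
\[
\|R\Dh\theta_H\|_\Gamma^2\le\|\Gamma^{1/2}R^{1/2}\|^2\,\theta_H^\top\Dh R\Dh\theta_H\lesssim\frac\tau a\,\theta_H^\top\Dh\theta_H .
\]
The second bound in \eqref{eq:crude} is \eqref{eq:rank} with $A=\Gamma^{1/2}M$.
\end{proof}

\begin{lemma}[\textbf{Ridge lower bound for a fixed signal and dependent features}]\label{lem:low}
Let $x$ be sub-Gaussian, $k\le cn$, $L\ge1$, $\rho_k\ge CL^2$ and $\tau=\tau_k$. Put $K=nI+XX^\top$. Outside an event of probability $Ce^{-cn}$, the condition $\mu_{\min}(\cA_k)\ge n\tau/L$ implies
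\[
\|\theta-X^\top K^{-1}X\theta\|_\Lambda^2\gtrsim B/L^2,\qquad \|\Lambda^{1/2}X^\top K^{-1}\|_F^2\gtrsim V .
\]
\end{lemma}
\begin{proof}
We may assume $n$ exceeds a constant, as otherwise the claim is vacuous. Let $z_j$ be the columns of $X\Lambda^{-1/2}$, and let $F=\diag(\sqrt{\lambda_j}\chi_j)$. Then $B=\|F\theta\|^2$, and $Fx$ has covariance $\tau^2\Phi^2$. We have $\lambda_{k+1}=\tau/\rho_k\le\tau$, $\sum_{j>k}\lambda_j\le n\tau$ and $\Tr\Phi^2\le k+n$. Lemma~\ref{lem:sg} therefore gives, with probability at least $1-Ce^{-cn}$,
\begin{gather*}
\|X_{\le k}\Lambda_{\le k}^{-1/2}\|^2\lesssim n,\qquad \|X_{>k}\theta_{>k}\|^2\lesssim n\|\theta_{>k}\|_\Lambda^2,\qquad \|X_{>k}\Lambda_{>k}^{1/2}\|^2\lesssim n\tau^2/\rho_k,\\
\|XF\|^2\lesssim n\tau^2,\qquad \|\cA_k\|\lesssim n\tau,\qquad \textstyle\sum_j\phi_j^2\|z_j\|^2\lesssim n^2V .
\end{gather*}

\emph{Bias.} Let $u=K^{-1}X\theta$ and $e=\theta-X^\top u$. Then $Xe=nu$ and $\theta_{>k}=e_{>k}+X_{>k}^\top u$. It follows that $\cA_ku=X_{\le k}e_{\le k}+X_{>k}\theta_{>k}$. Hence
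\[
\frac{n\tau}L\|u\|\lesssim\sqrt n\big(\|e\|_\Lambda+\|\theta_{>k}\|_\Lambda\big)\lesssim\sqrt n\,\|e\|_\Lambda+\frac{n\tau}{\sqrt{\rho_k}}\|u\| .
\]
Since $\rho_k\ge CL^2$ with $C$ large, the last term can be absorbed on the left. This gives $\tau\sqrt n\|u\|\lesssim L\|e\|_\Lambda$, and so $\sqrt B\le\|Fe\|+\|XF\|\|u\|\lesssim L\|e\|_\Lambda$.

\emph{Variance.} For each $j$, let $v_j$ be the component of $z_j$ orthogonal to $\{z_i:i\le k,\ i\ne j\}$. Call $j$ \emph{good} if $\|v_j\|^2\ge n/2$. By Lemma~\ref{lem:sg}(c), each $j$ is good with probability at least $1-2e^{-cn}$. As in \cite{bllt}, we use Markov's inequality in place of a union bound. It shows that $\sum_{j\text{ good}}\phi_j^2\ge nV/2$ with probability at least $1-4e^{-cn}$.

We have $z_j^\top v_j=\|v_j\|^2$ and $v_j^\top Kv_j\le\|\cA_k\|\|v_j\|^2+\lambda_j\|v_j\|^4$. For good $j$, the Cauchy--Schwarz inequality gives
\[
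\lambda_jz_j^\top K^{-1}z_j\ge\frac{\lambda_j(z_j^\top v_j)^2}{v_j^\top Kv_j}\ge\frac{\lambda_j}{2\|\cA_k\|/n+\lambda_j}\gtrsim\phi_j .
\]
Summing with weights $\phi_j$ and using Cauchy--Schwarz again,
\[
nV\lesssim\sum_j\phi_j\lambda_jz_j^\top K^{-1}z_j\le\Big(\sum_j\phi_j^2\|z_j\|^2\Big)^{1/2}\Big(\sum_j\lambda_j^2\|K^{-1}z_j\|^2\Big)^{1/2}\lesssim n\sqrt V\,\|\Lambda^{1/2}X^\top K^{-1}\|_F .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The noise is centered and independent of $X$, so
\[
\cR(\hat\theta)=\|MX\theta-\theta\|_\Lambda^2+\sigma^2\|\Lambda^{1/2}M\|_F^2 .
\]
Lemma~\ref{lem:det} applies on $\cE\cap\cF$. Its right-hand sides are nonnegative, so we may drop the indicator when taking their expectations. By \eqref{eq:dict},
\begin{equation}\label{eq:means}
\E\|X\theta_T\|^2\le nB,\qquad \E\|X\Lambda_T^{1/2}\|_F^2\le n^2\tau^2V .
\end{equation}
If $\delta<1$, then $\Delta_G\le\delta$ on $\cE$, and so $\tau\|\Del\theta_H\|^2\le\delta^2B_1$. The first inequality of \eqref{eq:main} now follows from \eqref{eq:b1}--\eqref{eq:v2} and \eqref{eq:means}. If $\delta=1$, use \eqref{eq:b1} and \eqref{eq:crude} instead, together with $\tau\,\E\,\theta_H^\top\Dh\theta_H=\tau\|\theta_H\|^2\le B_1$. The second inequality of \eqref{eq:main} is \eqref{eq:cs}.

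For \eqref{eq:hp}, Lemma~\ref{lem:sg}(a) shows that the two random quantities in \eqref{eq:means} are at most twice their means, outside an event of probability $4e^{-cn}$. Given $X$, the Hanson--Wright inequality \cite[Theorem 6.2.1]{ver} gives
\[
\|M\varepsilon\|_\Lambda^2\lesssim\sigma^2\big(\|\Lambda^{1/2}M\|_F^2+t\|\Lambda^{1/2}M\|^2\big)
\]
with probability at least $1-e^{-t}$. The squared operator norm is at most $CL/(an)$ by Lemma~\ref{lem:res}, and it is also at most the squared Frobenius norm. Since $\MSE(\hat\theta)\le2\|MX\theta-\theta\|_\Lambda^2+2\|M\varepsilon\|_\Lambda^2$, the bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}
The lower bound on $\cR(\bar\theta)$ is Lemma~\ref{lem:low}. For the other claims, use the admissible threshold $\tau=2\tau_k/c_0$, which changes $r$ and $r_1$ only by constant factors. Work on the part of $\cE'\cap\cF$ where the two quantities in \eqref{eq:means} are at most twice their means.

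Let $\bar M=(\Sh+I)^{-1}X^\top/n$, so that $\bar\theta=\bar My$. Since $nI+XX^\top\succeq\cA_k$, the penalty $I$ satisfies the Gram condition with constant $2L/c_0$. Lemmas~\ref{lem:res} and~\ref{lem:det}, applied to this penalty, give $\tau\|\bar M\|^2\lesssim L/n$ and $\cR(\bar\theta)\lesssim L^2r$.

The resolvent identity gives $\hat\theta-\bar\theta=-R\Del\bar My$. Since $\Dh\succeq I/2$, the first claim of Lemma~\ref{lem:res} gives $\|\Gamma^{1/2}R\|^2\le\|\Gamma^{1/2}R\Gamma^{1/2}\|^2/\tau\lesssim\tau$. The matrix $\bar MX=(\Sh+I)^{-1}\Sh$ is a contraction, so
\[
\|R\Del\bar MX\theta\|_\Lambda^2\lesssim\tau\Delta_G^2\big(\|\theta_H\|^2+\|\bar M\|^2\|X\theta_T\|^2\big)\lesssim L\Delta_G^2B_1 .
\]
For the noise, \eqref{eq:rank} gives
\[
\|\Lambda^{1/2}R\Del\bar M\|_F^2\le nV_1\|\Gamma^{1/2}R\|^2\Delta_G^2\|\bar M\|^2\lesssim L\Delta_G^2V_1 .
\]
Together these prove $\E_\varepsilon\|\hat\theta-\bar\theta\|_\Sigma^2\lesssim L\Delta_G^2r_1$.

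The triangle inequality now gives $|\cR(\hat\theta)^{1/2}-\cR(\bar\theta)^{1/2}|\lesssim\Delta_G\sqrt{Lr_1}$. Divide by $\cR(\bar\theta)^{1/2}\gtrsim\sqrt r/L$ and use \eqref{eq:cs} to obtain \eqref{eq:ratio}. Finally, if $\lambda_1\ge\tau$ then $V\ge1/n$, and otherwise $B=\|\theta^*\|_\Sigma^2$. Hence $S/r\lesssim n$ when $\sigma\asymp\|\theta^*\|_\Sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: the augmentation.} Let $q\ge n$, $\eta=\delta/3$ and $P=\diag(\sqrt{\lambda_1},\dots,\sqrt{\lambda_m})$. Write $x=(Pz,\sqrt{n/q}\,z')$ with $z$ and $z'$ standard Gaussian. Let $w(x)=(z,-\sqrt{n/q}\,z')$, a linear function of $x$ with $\E ww^\top\preceq I$. Define
\[
g(x)=x+\sqrt\eta\,\zeta\,w(x)+\xi,
\]
where $\zeta$ is a random sign and $\xi\sim\mathcal N(0,I-\eta\E ww^\top)$ is independent of $\zeta$. This augmentation is unbiased, with $\cg(x)=I+\eta(ww^\top-\E ww^\top)$. Thus $D=I$ and $\Dh\succeq\frac23I$.

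Let $U\in\mathbb R^{n\times m}$ have rows $z_i/\sqrt n$, let $Y\in\mathbb R^{n\times q}$ have rows $z_i'/\sqrt q$, and put $Q=U^\top U$. Define
\[
\Omega_0=\{\|Q-I\|\le1/6\},\qquad \Omega_q=\Omega_0\cap\{\|YY^\top-I\|\le1/6\}.
\]
By Lemma~\ref{lem:sg}(c) and $n\ge1/c$, we have $\Prb(\Omega_0)\ge\max(1/2,1-2e^{-cn})$ if $c$ is small enough. Realize all values of $q$ on one infinite Gaussian array. Then $YY^\top\to I$ almost surely, so $\Prb(\Omega_q)\ge1-4e^{-cn}$ for large $q$.

Gaussian data satisfy Assumption~\ref{as:sb} with $s=1/2$. The threshold $\tau=2/c_0$ is admissible, because $\sum_j\phi_j\le m+n/\tau$. We claim that $\Omega_q\subset\cE\cap\cF$. With $W=[U,-Y]$, the matrix $\Del/\eta=W^\top W-\E ww^\top$ is a difference of two positive semidefinite matrices. Each has norm at most $3$ on $\Omega_q$, so $\Delta_G\le\delta$. The Gram condition holds with $L=\tau$. For $v=(v_1,v_2)$,
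\[
v^\top\Sh v=\|UPv_1+Yv_2\|^2\ge\tfrac12\|UPv_1\|^2-\|Yv_2\|^2\ge\tfrac14\|Pv_1\|^2-\tfrac32\|v_2\|^2 .
\]
Since $\tau\ge3$, this gives $\Sh+\tau I\succeq\Gamma/4$ and proves the claim.

\paragraph{Step 2: the limit $q\to\infty$.} Put $\tilde y=y/\sqrt n=UP\vartheta+\varepsilon/\sqrt n$, which does not depend on $q$. The estimator $\hat\theta=(\hat\alpha,\hat\alpha')\in\mathbb R^m\times\mathbb R^q$ minimizes
\[
\|UP\alpha+Y\alpha'-\tilde y\|^2+\eta\|U\alpha-Y\alpha'\|^2+(1-\eta)\|\alpha\|^2+(1-\eta n/q)\|\alpha'\|^2 .
\]
Given $v=Y\alpha'$, the least value of $\|\alpha'\|^2$ is $v^\top(YY^\top)^{-1}v$. The problem is therefore a quadratic in $(\alpha,v)\in\mathbb R^{m+n}$. Its coefficients converge almost surely to those of the strictly convex quadratic
\[
\|UP\alpha+v-\tilde y\|^2+\eta\|U\alpha-v\|^2+\|v\|^2+(1-\eta)\|\alpha\|^2 .
\]
So the linear map $\tilde y\mapsto\hat\alpha$ converges almost surely to the map $\tilde y\mapsto\alpha_\infty$ of this limiting problem.

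Let $\eta'=\eta/(1+\eta)$ and $P'=P+\eta'I$. We have
\[
\eta\|U\alpha-v\|^2+\|v\|^2=(1+\eta)\|v-\eta'U\alpha\|^2+\eta'\|U\alpha\|^2 .
\]
Minimizing over $v$ leaves $\frac{1+\eta}{2+\eta}\|UP'\alpha-\tilde y\|^2+\eta'\|U\alpha\|^2+(1-\eta)\|\alpha\|^2$. Hence
\[
\alpha_\infty=A^{-1}P'U^\top\tilde y,\qquad A=P'QP'+G,\qquad G=\frac{2+\eta}{1+\eta}\big(\eta'Q+(1-\eta)I\big).
\]
In effect, the estimator treats the scale of feature $j$ as $\pi_j:=\sqrt{\lambda_j}+\eta'$ instead of $\sqrt{\lambda_j}$.

On $\Omega_0$ we have $I\preceq G\preceq3I$, and $\|G-g_0I\|\le\eta'/3$ for $g_0=\frac{2+\eta}{1+\eta}(\eta'+1-\eta)\ge1$. Also $A\succeq I$ and $A\succeq P'^2/2$. It follows that
\begin{equation}\label{eq:diag}
(A^{-1})_{jj}\ge\frac1{A_{jj}}\gtrsim\frac1{1+\lambda_j},\qquad \|A^{-1}e_j\|^2\le(A^{-1})_{jj}\le\frac2{\pi_j^2},
\end{equation}
where $e_j$ is the $j$th coordinate vector.

\paragraph{Step 3: the variance.} On $\Omega_0$, use $Q\succeq I/2$, keep only the diagonal entries, and apply \eqref{eq:diag}. Since $\eta'\ge\delta/4$,
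\[
\frac{\sigma^2}n\|PA^{-1}P'U^\top\|_F^2\ge\frac{\sigma^2}{2n}\sum_{j\le m}\lambda_j\pi_j^2(A^{-1})_{jj}^2\gtrsim\frac{\sigma^2}n\sum_{j\le m}\frac{\lambda_j(\lambda_j+\delta^2)}{(1+\lambda_j)^2}\gtrsim\frac{\sigma^2}n\sum_{j\le m}(\phi_j^2+\delta^2\phi_j).
\]

\paragraph{Step 4: the bias.} We have $\vartheta-\E_\varepsilon\alpha_\infty=\Psi\vartheta$ with $\Psi=A^{-1}(\eta'P'Q+G)$. Substituting $P'Q=(A-G)P'^{-1}$ gives
\[
\Psi=\eta'P'^{-1}+A^{-1}GPP'^{-1}.
\]
On $\Omega_0$, \eqref{eq:diag} yields
\[
(A^{-1}G)_{jj}\ge g_0(A^{-1})_{jj}-\|A^{-1}e_j\|\,\|G-g_0I\|\ge\frac c{1+\lambda_j}-\frac{\eta'}{2\pi_j}.
\]
Since $\sqrt{\lambda_j}\le\pi_j$, we obtain
\[
\Psi_{jj}\ge\frac{\eta'}{2\pi_j}+\frac{c\sqrt{\lambda_j}}{\pi_j(1+\lambda_j)} .
\]
This is at least a constant if $\lambda_j\le1$, and at least a constant times $\delta/\sqrt{\lambda_j}+1/\lambda_j$ otherwise. As $\tau$ is an absolute constant, $\Psi_{jj}^2\gtrsim\chi_j^2+\delta^2\chi_j$ in both cases.

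We remove the cross terms by sign symmetry, as in \cite{tb,zou}. For a diagonal sign matrix $J$, replacing $U$ by $UJ$ preserves its law and the event $\Omega_0$, and sends $\Psi$ to $J\Psi J$. So $\E[\one_{\Omega_0}\Psi^\top P^2\Psi]$ is diagonal, and
\[
\E\big[\one_{\Omega_0}\|P\Psi\vartheta\|^2\big]=\sum_j\vartheta_j^2\,\E\big[\one_{\Omega_0}\|P\Psi e_j\|^2\big]\ge\sum_j\lambda_j\vartheta_j^2\,\E\big[\one_{\Omega_0}\Psi_{jj}^2\big]\gtrsim B+\delta^2B_1 .
\]

\paragraph{Step 5: conclusion.} We have $\MSE(\hat\theta)\ge\|P(\hat\alpha-\vartheta)\|^2$. By Fatou's lemma,
\[
\liminf_{q\to\infty}\E\big[\MSE(\hat\theta)\one_{\Omega_q}\big]\ge\E\big[\one_{\Omega_0}\|P(\alpha_\infty-\vartheta)\|^2\big],
\]
and Steps 3 and 4 bound the right side from below. The last $q$ coordinates contribute nothing to $B$ and $B_1$, and at most $n/q$ to each of $V$ and $V_1$. The bound in expectation follows for large $q$.

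If $m=1$, there are no cross terms, so the bounds of Steps 3 and 4 hold pointwise on $\Omega_0$. The quantity $\E_\varepsilon\|P(\hat\alpha-\vartheta)\|^2$ converges almost surely by Step 2, which gives the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:biased}}
In the original coordinates, $y=\mg(X)\theta^\circ+\varepsilon+e$, where $e_i=x_i^\top\theta^*-\mg(x_i)^\top\theta^\circ$. The proof of \eqref{eq:main} uses only Assumption~\ref{as:sb} and the means of $\Sh$ and $\Dh$. It therefore bounds the error produced by the first two terms of $y$, with $\theta^\circ$ as the signal. On $\cE\cap\cF$, Lemma~\ref{lem:res} gives $\|Me\|_\Lambda^2\lesssim L\|e\|^2/(an)$. Taking expectations gives the last term of the theorem. \qed

\section{Proofs for Classes of Augmentations}\label{app:classes}

\subsection{Proof of Proposition~\ref{prop:moment}}
Let $C_i=\cg(x_i)\succeq0$ in the normalized coordinates, so that $\E C_i=I$ and $\E C_i^2\preceq\nu I$. For $t>0$, the inequality $e^{-u}\le1-u+u^2/2$ on $u\ge0$ gives $\E e^{-tC_i}\preceq e^{-t+t^2\nu/2}I$. The matrix Laplace transform bound \cite[Theorem 3.6]{tropp} then gives
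\[
\Prb\big(\mu_{\min}(\Dh)\le\tfrac12\big)\le e^{tn/2}\Tr\exp\Big(\sum_i\log\E e^{-tC_i}\Big)\le p\,e^{-tn/2+nt^2\nu/2}.
\]
Taking $t=1/(2\nu)$ proves the first claim.

By independence, $\E\Del^2\preceq(\nu/n)I$. Admissibility gives $\Tr\Lambda_T\le n\tau$. Hence
\[
\tau\,\E\|\Del\theta_H\|^2\le\frac{\nu B_1}n\le\frac{\nu\|\theta^*\|_\Sigma^2}n,\qquad \frac{\E\Tr(\Lambda_T\Del^2)}{n\tau}\le\frac\nu n .
\]
Insert these bounds and \eqref{eq:means} into \eqref{eq:b1}--\eqref{eq:v2}. \qed

\subsection{Proof of Proposition~\ref{prop:coord}}
A linear combination $\xi$ of independent centered variables with kurtosis at most $b$ also has kurtosis at most $b$, since $b\ge3$. The Paley--Zygmund inequality gives
\begin{equation}\label{eq:pz}
\Prb\big(|\xi|\ge\tfrac12(\E\xi^2)^{1/2}\big)\ge\frac1{2b}.
\end{equation}
Thus Assumption~\ref{as:sb} holds, and $\tau=2\tau_k/c_0$ is admissible. The normalization only rescales and permutes coordinates, so $\Dh=\diag(d_j)$ with $\E d_j=1$ and $\E d_j^2\le b$. Each $d_j$ depends only on the $j$th column $z_j$ of $X\Lambda^{-1/2}$. Since $\nu\le b$, Proposition~\ref{prop:moment} gives $\Dh\succeq I/2$ with probability at least $1-pe^{-n/(8b)}$.

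We next verify the Gram condition with $L\lesssim1$. Let $\ell=\sum_{j>k}\lambda_j$. If $\ell\le n$, then $\tau\lesssim1$ and we take $L=\tau$. Otherwise, consider the independent vectors $u_j=z_j\one\{d_j\le4b\}$ for $j>k$, with weights $w_j=\lambda_j/\ell$. They satisfy $\E\|u_j\|^2\le n$ and $n\|w\|^2\le4n/R_k$. By \eqref{eq:pz} and Markov's inequality, $\Prb(|u_j^\top v|\ge1/2)\ge1/(4b)$ for every unit $v\in\mathbb R^n$. Since $n/R_k$ is small, Lemma~\ref{lem:sb} applies. Outside a further event of probability $e^{-cn}$,
\[
X\Dh^{-1}X^\top\succeq\frac1{4b}\sum_{j>k}\lambda_ju_ju_j^\top\succeq c\,\ell I .
\]
As $n+\ell=n\tau_k$, this is the Gram condition with $L\lesssim1$.

Let $\Omega$ be the intersection of these events with $\cF$. Because $\Dh$ is diagonal,
\[
\tau^2\,\E\|\Dh\theta_H\|_{\Gamma^{-1}}^2=\tau^2\sum_{j\in H}\frac{\theta_j^2\,\E d_j^2}{\lambda_j}\le bB .
\]
With \eqref{eq:b1}, the first inequality of \eqref{eq:b2}, and \eqref{eq:means}, this bounds the expected bias on $\Omega$ by $CB$. The matrix $\Dh$ also commutes with $\Lambda_T$, so \eqref{eq:normal} gives $\Lambda_T^{1/2}M=\Dh^{-1}\Lambda_T^{1/2}X^\top N/n$. On $\Omega$, the squared Frobenius norm of this matrix is at most $4L^2\|X\Lambda_T^{1/2}\|_F^2/(n\tau)^2$. With \eqref{eq:v1} and \eqref{eq:means}, this bounds the expected variance on $\Omega$ by $C\sigma^2V$. \qed

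\end{document}
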